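# Farthest Insertion and Approximation Thresholds for Central Cycle Problems

Claude

*Autonomous unpublished manuscript*

A cycle centre is a circuit of length at most $L$ that minimises the eccentricity, the greatest distance to it from a node needing service. This paper asks how long a circuit a polynomial heuristic needs in order to come within a factor $2+\varepsilon$ of that eccentricity, and whether farthest insertion chooses the right nodes. We assume the triangle inequality and fix a small $\varepsilon>0$. If every node needs service, the nodes chosen by farthest insertion can require length about $2L/\varepsilon$, but a different heuristic needs only $(\ln(1/\varepsilon)+7)L$. If only a specified set of nodes needs service, the farthest nodes can be ordered in polynomial time to give length $(2/\varepsilon+O(1))L$. Unless **P** = **NP**, the first factor is best possible to within an additive $O(\ln\ln(1/\varepsilon))$ and the second to within an additive constant.

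keywords: cycle centre, farthest insertion, eccentricity, bicriteria approximation, hardness

## 1. INTRODUCTION

The route of a mobile service should be short and should pass near everyone who uses it. An obvious way to plan one is to keep adding a stop at the customer who is worst served. This is farthest insertion, which Lamb [11] applies to central cycle problems. His modified heuristic has at most twice the best eccentricity for its number of stops, and at most twice the length of the best circuit through those stops.

Neither bound compares the route with the best route of a given length, which may use quite different stops. This paper makes that comparison and asks whether any polynomial heuristic can choose its stops substantially better.

The answer depends on whether every possible stop is also a customer. Suppose we accept $2+\varepsilon$ times the optimum eccentricity, with $\varepsilon$ fixed. Table 1 gives our bounds on the factor by which the length limit must be exceeded.

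TABLE 1. Length factors under the triangle inequality.

| Nodes needing service | Achieved in polynomial time | Necessary unless **P** = **NP** |
|---|---|---|
| All | $\ln(1/\varepsilon)+7$, for $\varepsilon\leqslant1$ | $\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$, for small $\varepsilon$ |
| A specified set | $2/\varepsilon+O(1)$ | $2/\varepsilon$, for $\varepsilon<1$ |

The first row is the problem of [11]. There the farthest nodes have worst-case factor $1+2/\varepsilon$ even when ordered optimally, which is exponentially larger than necessary. In the second row we attain the upper bound using exactly the farthest nodes.

Section 2 fixes terminology and Section 3 describes earlier work. Section 4 presents the heuristics and Section 5 the lower bounds.

## 2. DEFINITIONS

Let $G$ be a complete graph on $n\geqslant2$ nodes with positive rational distances $d$ obeying the triangle inequality. A connected network defines such a graph through its shortest paths. We are given a nonempty set $D\subseteq V(G)$ of *demand nodes*. The *eccentricity* of a subgraph or node set $H$ is
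$$e(H)=\max\{d(u,H):u\in D\}.$$
We speak of *full demand* when $D=V(G)$ and of *general demand* when $D$ is part of the input.

A *circuit* $C$ is a cyclic sequence of distinct nodes, and $l(C)$ is its length. One node is a circuit of length zero, and two nodes $u,v$ form a circuit of length $2d(u,v)$. Any closed walk can be shortcut to a circuit on the same nodes that is no longer. So we need not distinguish cycle centres from the subtour centres of [11].

Let $r(L)$ be the least eccentricity of a circuit of length at most $L$. An *$(\alpha,\gamma)$-heuristic* is a polynomial algorithm that, given an instance and $L$, returns a circuit $S$ with
$$e(S)\leqslant\alpha\, r(L),\qquad l(S)\leqslant\gamma L.$$
Throughout, $\varepsilon$ is a fixed positive rational.

A *farthest sequence* starts at any $v_1\in D$ and takes $v_{p+1}$ to be a demand node farthest from $V_p=\{v_1,\ldots,v_p\}$. For $p\geqslant2$ the least distance between two nodes of $V_p$ is $e(V_{p-1})$. Both farthest insertion heuristics analysed in Section 4 of [11] produce circuits on the sets $V_p$.

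## 3. BACKGROUND

Foulds *et al.* [8] give integer programmes for cycle centres. Minimising length subject to a bound on eccentricity is the covering salesman problem of Current and Schilling [5]. The covering tour problem [9] distinguishes possible stops from nodes needing service. Dyer and Frieze [7] and Gonzalez [10] show that a farthest sequence approximates the $p$-centre within a factor of two.

The closest guarantee is due to Marathe, Ravi and Sundaram [12], who seek a tree rather than a circuit. When one metric measures both cost and service distance, they obtain factors $2+\varepsilon$ for distance and $2+4/\varepsilon$ for cost. They also prove logarithmic hardness when the service distance may not be exceeded. Our Lemma 1 is essentially their packing argument. Combined with Christofides' heuristic [3] it gives length factor $\frac32(1+2/\varepsilon)$ for circuits. We know of no earlier bound for general metrics that grows more slowly than $1/\varepsilon$.

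Our heuristic for full demand borrows from work on asymmetric $p$-centres. Panigrahy and Vishwanathan [14] cover the centres of one solution by those of another, and Archer [1] measures progress by the fractional centres of a linear programme. Our first reduction uses layers of covering problems, as do Chuzhoy *et al.* [4].

## 4. BOUNDS ON HEURISTICS

We begin with what the farthest nodes can achieve.

**Lemma 1** *Suppose a circuit $C$ has $l(C)\leqslant L$ and $e(C)\leqslant r$.*

*(i) The demand nodes can be placed on a circle of circumference at most $L$ so that $d(u,v)\leqslant2r+\delta(u,v)$, where $\delta$ is distance round the circle.*

*(ii) Any $j$ demand nodes have a circuit of length at most $L+2rj$.*

*(iii) If $p\geqslant2$ demand nodes are pairwise at least $s\geqslant(2+\varepsilon)r$ apart, then $ps\leqslant(1+2/\varepsilon)L$.*

*Proof.* Regard $C$ as a circle and place each demand node at a nearest node of $C$. This gives (i), and visiting nodes in their order round the circle gives (ii). Then $ps\leqslant L+2rp\leqslant L+2ps/(2+\varepsilon)$, which gives (iii). ∎

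**Theorem 1** *Let $p$ be least such that $e(V_p)\leqslant(2+\varepsilon)r(L)$. The shortest circuit on $V_p$ has length at most $(1+2/\varepsilon)L$. The factor cannot be reduced, even with full demand and the best starting node.*

*Proof.* The case $p=1$ is trivial. Otherwise put $r=r(L)$ and $s=e(V_{p-1})>(2+\varepsilon)r$. Lemma 1(iii) gives $rp\leqslant L/\varepsilon$, and (ii) gives the bound.

For the example, take a ring of $k$ nodes with edges of length $t>\varepsilon$. Attach a leaf to each by an edge of length one. Put $L=kt$, so that $r(L)\leqslant1$.

While the eccentricity exceeds $2+\varepsilon$, every farthest node is a leaf. Leaves are at least $2+t$ apart, and the starting node is within $2+\varepsilon$ of at most $b$ leaves, where $b$ is independent of $k$. So $V_p$ contains at least $k-b$ leaves, and any circuit on it has length at least $(k-b)(2+t)$. Let $k\to\infty$ and then $t\to\varepsilon$. ∎

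### 4.1 Full demand

To improve on this we first solve a fractional covering problem. We then choose short paths passing near most of the fractional solution. The remaining fractional mass bounds the number of farthest nodes still to be inserted.

Let $\varepsilon\leqslant1$. Suppose for now that $r(L)$ is known and positive, and scale so that $r(L)=1$. Put
$$m=\left\lceil\frac{32}{\varepsilon}\left(1+\ln\frac{16}{\varepsilon}\right)\right\rceil,\qquad L'=\left(1+\frac{16}{\varepsilon m}\right)L,$$
and let $N(u)=\{z:d(u,z)\leqslant1+\varepsilon/2\}$.

A *piece* is a path $P$ on between one and $m$ nodes. Its *price* is $l(P)+4$, and it *covers* the nodes of $N(z)$ for each $z\in V(P)$. FIG. 1 describes the heuristic.

> 1. If some circuit on at most $m$ nodes has length at most $L$ and eccentricity at most $1+\varepsilon/2$, return it.
> 2. Find masses $x_z\geqslant0$ of least total such that every $N(u)$ has mass at least one.
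> 3. While the uncovered nodes have mass more than $L/4$, choose a piece of price at most $L'$ that maximises newly covered mass divided by price.
> 4. While some node is more than $2+\varepsilon$ from every chosen piece, add a farthest node as a one-node piece.
> 5. Add to the pieces a minimum spanning tree on their first nodes, and then a minimum perfect matching on the nodes of odd degree. Shortcut an Euler tour of the result.

FIG. 1. Pseudocode for the full demand heuristic.

**Theorem 2** *For full demand and fixed $0<\varepsilon\leqslant1$ there is a $(2+\varepsilon,\ \ln(1/\varepsilon)+7)$-heuristic.*

*Proof.* Let $C$ have length at most $L$ and eccentricity one. Walk once round $C$. Keep the first node, and keep each later node reached more than $\varepsilon/2$ along $C$ from the last kept node. If $k$ nodes are kept then $k-1\leqslant2L/\varepsilon$, and every $N(u)$ contains a kept node.

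If $k\leqslant m$, step 1 succeeds. So suppose $k>m$. The total mass in step 2 is then at most $k\leqslant2(k-1)\leqslant4L/\varepsilon$.

Divide the kept nodes, in order, into
$$\lceil k/m\rceil\leqslant2(k-1)/m\leqslant4L/(\varepsilon m)$$
pieces. Their total price is at most $L'$. Because demand is full they cover every node, and hence all the mass.

It follows that when the uncovered mass is $\mu$, some eligible piece covers new mass at least $\mu/L'$ per unit price. Choosing a piece of price $w$ in step 3 therefore multiplies the uncovered mass by at most $\exp(-w/L')$. Before the last choice that mass exceeds $L/4$, and the last piece has price at most $L'$. So the total price in step 3 is at most
$$L'\left(\ln\frac{16}{\varepsilon}+1\right)\leqslant\left(\ln\frac{16}{\varepsilon}+\frac32\right)L.$$

The nodes $y$ added in step 4 are more than $2+\varepsilon$ from each other and from the pieces of step 3. So the sets $N(y)$ are disjoint and contain no node covered in step 3. Each has mass at least one. Hence step 4 adds at most $L/4$ pieces, of total price at most $L$. It ends with eccentricity at most $2+\varepsilon$.

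Suppose there are $q$ pieces in all. By Lemma 1(ii) the tree in step 5 has length at most $L+2q$. Every node of odd degree is an end of a piece, so the matching has length at most $(L+4q)/2$. The final length is thus at most the total price plus $3L/2$. This is at most
$$\left(\ln\frac{16}{\varepsilon}+4\right)L\leqslant\left(\ln\frac1\varepsilon+7\right)L.$$

To avoid knowing $r(L)$, try each distance in $G$ in its place, abandoning a trial if step 3 can make no progress. Also shortcut a doubled minimum spanning tree of $G$, which gives length at most $2L$ when $r(L)=0$. Return the least eccentric circuit found that meets the length guarantee. There are $n^{O(m)}$ pieces, so the time is polynomial for fixed $\varepsilon$. ∎

By the usual doubling of budgets, one sequence of insertions serves every length limit.

**Corollary 1** *For full demand and fixed $0<\varepsilon\leqslant1$, we can find in polynomial time circuits $S_1,\ldots,S_n$, each obtained from the last by inserting one node, with the following property. For every $L$, some $S_i$ has $e(S_i)\leqslant(2+\varepsilon)r(L)$ and $l(S_i)\leqslant(4\ln(1/\varepsilon)+40)L$.*

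*Proof.* Let $o$ be a node of least eccentricity, let $d_0$ be the least distance in $G$, and put $\gamma=\ln(1/\varepsilon)+7$. Put $L_j=2^jd_0$ for $0\leqslant j\leqslant J$, where $L_J$ is the first of these to reach $n$ times the greatest distance. Let $C_j$ be the circuit from Theorem 2 for $L_j$.

For each $j$ with $e(C_j)\leqslant3L_j/2$, in increasing order, walk from $o$ to the nearest node of $C_j$, round $C_j$ and back. This walk has length at most $(\gamma+3)L_j$. Let $S_i$ consist of the first $i$ distinct nodes visited, in order. Since $e(C_J)=0$, all nodes appear.

We may assume $L\leqslant L_J$. If $L\leqslant2r(L)$, any node of an optimum circuit has eccentricity at most $r(L)+L/2\leqslant2r(L)$. So $S_1=o$ suffices.

Otherwise $L\geqslant2d_0$, because a one-node circuit has eccentricity at least $d_0$. Choose $j$ with $L\leqslant L_j\leqslant2L$. Then $e(C_j)\leqslant(2+\varepsilon)r(L)\leqslant3L_j/2$, so $C_j$ is visited. The circuit obtained at the end of that visit has length at most $2(\gamma+3)L_j\leqslant4(\gamma+3)L$. ∎

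### 4.2 General demand

We now keep the farthest nodes and consider how to order them. The guarantee of a general travelling salesman heuristic would multiply the factor in Theorem 1 by a constant. We show that it is enough to add one.

Call a symmetric nonnegative cost $c$ on a set $X$ *$L$-bounded* if $X$ can be placed on a circle of circumference at most $L$ so that $c\leqslant\delta$. We are not given the placement, and $c$ need not obey the triangle inequality. Every subset of $X$ has a circuit of cost at most $L$. Hence every even subset has a perfect matching of cost at most $L/2$.

Write $\Delta(A)$ for the greatest cost of a pair in $A$, and put $M=10^4$. We use three published results.

* **Local lemma** [13]. Suppose each of a family of events depends on a bounded number of independent coins of fixed rational bias. Suppose each shares coins with at most $k$ others, for a constant $k$, and has probability at most $1/(6(k+1))$. An outcome avoiding them all can be found in deterministic polynomial time.
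* **Bounded-degree trees** [16]. If a graph with edge costs has a spanning path of cost at most $L$, a spanning tree of cost at most $L$ and maximum degree at most three can be found in polynomial time.
* **Matroids** [15, Chapters 41–42]. The unions of $j$ forests in a multigraph form a matroid whose independent sets can be recognised and decomposed in polynomial time. Two matroids on $E$ with ranks $\rho_1,\rho_2$ have a common independent set of size $\min_Y(\rho_1(Y)+\rho_2(E\setminus Y))$. It can be found in polynomial time using independence tests.

**Lemma 2** *If $c$ is $L$-bounded and $|X|>M$, we can partition $X$ in polynomial time into groups $Q$ with $10\leqslant|Q|\leqslant M$ and $\sum_Q\Delta(Q)\leqslant2ML$.*

*Proof.* Take a variable $y_A\geqslant0$ for each $M$-element subset $A$. Minimise $\sum_A\Delta(A)y_A$ subject to $\sum_{A\ni u}y_A=2M$ for all $u\in X$. Giving value two to each run of $M$ consecutive nodes on the circle is feasible. Each gap between consecutive nodes lies within $M-1$ runs, so the minimum is at most $2ML$.

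We round as Beck and Fiala [2] do. Call a node *crowded* if it lies in more than $M$ sets with nonintegral variables. While such variables remain, they outnumber the crowded nodes. So we can move them in a nonzero direction that preserves the sums at crowded nodes and does not increase the objective. Move until one becomes integral, and repeat.

Once a node is not crowded, at most $M$ of its variables change, each by less than one. We obtain a family of sets, with repetitions, containing each node between $M$ and $3M$ times and having $\sum\Delta(A)\leqslant2ML$.

Retain each member independently with probability $1/200$. The probability that a given node lies in no retained member, or in at least $M/10$ of them, is at most
$$\exp(-M/200)+\binom{3M}{M/10}200^{-M/10}\leqslant\exp(-50)+2^{-1000}<10^{-20}.$$
Each such event shares coins with at most $3M^2$ others. The local lemma gives a subfamily containing each node at least once and at most $M/10$ times.

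Any $j$ retained members together contain at least $10j$ nodes. By Hall's theorem we can assign to each member ten of its nodes, with no node assigned twice. Assign each remaining node to any retained member containing it. The nodes assigned to each member form a group. ∎

**Lemma 3** *Suppose the edge set $E$ of a multigraph is the disjoint union of $3j$ spanning trees and is partitioned into classes of size at most three. We can find in polynomial time $j$ edge-disjoint spanning trees that together use at most one edge of each class.*

*Proof.* Consider the matroid of unions of $j$ forests and the partition matroid of the classes. In each, $E$ is the union of three independent sets, so every $Y\subseteq E$ has rank at least $|Y|/3$. There is therefore a common independent set of size $|E|/3$. A union of $j$ forests with that many edges consists of $j$ disjoint spanning trees. ∎

**Lemma 4** *If $c$ is $L$-bounded, we can find in polynomial time a circuit on $X$ of cost at most $(2M^2+10)L$.*

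*Proof.* If $|X|\leqslant M$, use exhaustive search. Otherwise take the groups of Lemma 2, of which there are at least two. Choose disjoint sets $X_0,\ldots,X_9$, each containing one node from every group.

On each of $X_1,\ldots,X_9$ find a spanning tree of cost at most $L$ and maximum degree at most three. Colour the nodes of these trees red and blue so that every edge has one end of each colour.

Contracting the groups gives nine edge-disjoint spanning trees. Apply Lemma 3 with $j=3$, classifying edges by their red ends. Apply it to the result with $j=1$, classifying edges by their blue ends. We obtain a spanning tree on the groups, of cost at most $9L$, in which no two edges share a node of $X$.

Add a minimum perfect matching on the nodes of $X_0$ whose groups have odd degree. It costs at most $L/2$. Call the tree and matching edges *links*. They form a connected Eulerian multigraph on the groups, and still no two share a node of $X$.

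Follow an Euler tour, crossing each group directly from the end of one link to the start of the next. On the first crossing of a group, also visit all its nodes that lie on no link. This visits each node exactly once and uses at most $M$ edges within each group. The cost is at most $9L+L/2+M\sum_Q\Delta(Q)$. ∎

**Theorem 3** *There is an absolute constant $\kappa$ such that, for general demand and every $\varepsilon>0$, there is a $(2+\varepsilon,\ 2/\varepsilon+\kappa)$-heuristic whose output is a circuit on one of the sets $V_p$.*

*Proof.* For each $p\geqslant2$ run the algorithm of Lemma 4 on $V_p$ with $c(u,v)=d(u,v)-e(V_{p-1})$ for $u\neq v$. The algorithm does not need to know $L$. Put $\kappa=2M^2+11$. Among these circuits and the one-node circuit $v_1$, return the least eccentric of length at most $(2/\varepsilon+\kappa)L$.

Let $p$ be least with $e(V_p)\leqslant(2+\varepsilon)r(L)$. It suffices to show that the circuit for this $p$ meets the length bound, and we may assume $p\geqslant2$. Put $s=e(V_{p-1})>(2+\varepsilon)r(L)$. By Lemma 1(i), $c=d-s$ is $L$-bounded. The length of the circuit is its cost plus $ps$, and $ps\leqslant(1+2/\varepsilon)L$ by Lemma 1(iii). ∎

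## 5. HARDNESS RESULTS

We use two polynomial reductions from satisfiability, stated in gap form.

* **Set cover** (Trevisan [17]). There is a constant $a$ with the following property for every sufficiently large fixed $B$. A formula gives an integer $K$ and a family $\mathcal S$ of sets of size at most $B$ with union $U$. If the formula is satisfiable, at most $K$ sets cover $U$. Otherwise every cover needs at least $\lambda K$ sets, where $\lambda=\ln B-a\ln\ln B$.
* **Hypergraph vertex cover** (Dinur *et al.* [6]). For fixed $k\geqslant3$, a formula gives a $k$-uniform hypergraph $(W,\mathcal F)$ on $\nu\geqslant k$ vertices. If the formula is satisfiable, some set of at most $\tau\nu$ vertices meets every edge, where $\tau=(1+1/k)/(k-1)\leqslant2/k$. Otherwise every such set has at least $(1-1/k)\nu$ vertices. The vertex weights in [6] are removed in the usual way by duplication.

In each proof below we construct an instance and a bound $L$. If the formula is satisfiable then $r(L)\leqslant1$. If it is not, every circuit of eccentricity at most $2+\varepsilon$ has length greater than $\gamma L$. A $(2+\varepsilon,\gamma)$-heuristic would distinguish the two cases.

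**Theorem 4** *There is a constant $a'$ such that, for every sufficiently small fixed $\varepsilon$, there is no $(2+\varepsilon,\ \ln(1/\varepsilon)-a'\ln\ln(1/\varepsilon))$-heuristic for full demand unless* **P** = **NP**.

*Proof.* Put $t=2\varepsilon$, $k=\lceil\ln(1/\varepsilon)\rceil$ and $B=\lfloor1/(kt)\rfloor$. Apply both reductions to the same formula. Replace each element of $U$ by $k$ copies, writing $\hat U$ and $\hat S$ for the enlarged universe and sets. Construct a network with three kinds of node.

* There is a *set node* $z(g,S)$ for each $g\in W$ and $S\in\mathcal S$. Any two set nodes are joined by a unit edge.
* There is a *port* $y(g,S,u)$ for each $g\in W$, $S\in\mathcal S$ and $u\in\hat S$. The ports with the same $g$ and $S$ form a *block* and are pairwise joined by edges of length $t$. A unit edge joins $y(g,S,u)$ to every $z(g,S')$ with $u\in\hat S'$.
* There is a *client* $x(f,\phi)$ for each $f\in\mathcal F$ and each map $\phi:f\to\hat U$. A unit edge joins it to every port $y(g,S,\phi(g))$ with $g\in f$.

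The size is polynomial because $k$ is fixed. Put $L=(1+6/k)\nu K$.

Suppose the formula is satisfiable. Take a set cover $\mathcal C$ of size at most $K$ and a vertex cover $A$ of size at most $2\nu/k$. Tour all $z(g,S)$ with $g\in W$ and $S\in\mathcal C$. Whenever $g\in A$, make a detour from $z(g,S)$ through block $(g,S)$. Each detour has length at most $2+kBt\leqslant3$, so the total is at most $L$.

Every set node is within distance one of this walk. So is every port, because $\mathcal C$ is a cover. So is every client, because $A$ meets its edge and $\mathcal C$ is a cover. Thus $r(L)\leqslant1$.

Now suppose the formula is unsatisfiable and $T$ is a circuit with $e(T)\leqslant2+\varepsilon$. Let $\mathcal C_g$ contain those $S$ for which $T$ meets $z(g,S)$ or block $(g,S)$. Let $R_g$ contain the values $\phi(g)$ over clients $x(f,\phi)$ on $T$ with $g\in f$. Call $g$ *complete* if
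$$R_g\cup\bigcup_{S\in\mathcal C_g}\hat S=\hat U.$$
For complete $g$, each element of $U$ missed by $\mathcal C_g$ has all $k$ copies in $R_g$. Adding one set for each such element gives a cover. Hence
$$|\mathcal C_g|+|R_g|/k\geqslant\lambda K.\qquad(1)$$

We claim that the complete vertices meet every edge. Suppose they miss $f$. For each $g\in f$ choose $\phi(g)$ outside the union above. A nontrivial path of length at most $2+\varepsilon$ from $x(f,\phi)$ starts with a unit edge to a port $y(g,S,\phi(g))$. If it uses no further unit edge, it ends in that port's block.

Otherwise, since $\varepsilon<t\leqslant1$, the path has exactly two edges. It then ends at some $z(g,S')$ with $\phi(g)\in\hat S'$, or at a client whose map takes the value $\phi(g)$ at $g$. By the choice of $\phi$, none of these ends lies on $T$, and nor does $x(f,\phi)$. This contradicts $e(T)\leqslant2+\varepsilon$ and proves the claim.

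Call each block, set node and client a *cluster*. Each client contributes to only $k$ of the sets $R_g$. So by (1) the number of clusters that $T$ meets is at least
$$\sum_{g\in W}\left(|\mathcal C_g|+|R_g|/k\right)\geqslant(1-1/k)\nu\lambda K>1.$$
Distinct clusters are at distance at least one, so this also bounds $l(T)$ from below. Since $\lambda\leqslant k$,
$$\frac{l(T)}{L}\geqslant\frac{1-1/k}{1+6/k}\,\lambda\geqslant\lambda-7=\ln\frac1\varepsilon-O\left(\ln\ln\frac1\varepsilon\right).\qquad∎$$

In particular, unless **P** = **NP**, there is no $(2,\gamma)$-heuristic for any constant $\gamma$, even with full demand.

**Theorem 5** *For fixed $0<\varepsilon<1$ and $\gamma<2/\varepsilon$, there is no $(2+\varepsilon,\gamma)$-heuristic for general demand unless* **P** = **NP**.

*Proof.* Choose a rational $t$ with $\varepsilon<t<1$ and $\gamma<2/t$. Apply the hypergraph reduction with a large constant $k$.

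For each $g\in W$ construct a path, or *track*, on nodes $(g,1),\ldots,(g,k)$ with edges of length $t$. Join both ends of each track to a common root by edges of length three. For each $f\in\mathcal F$ and each $\phi:f\to\{1,\ldots,k\}$, join a new client by unit edges to the nodes $(g,\phi(g))$ with $g\in f$. The clients are the demand nodes. Put $L=\tau\nu(kt+6)$.

If the formula is satisfiable, traversing the tracks of a smallest vertex cover shows that $r(L)\leqslant1$.

Otherwise take a circuit of length $l$ and eccentricity at most $2+\varepsilon$. Expand it along shortest paths to a closed walk of length $l$ in the network. *Mark* each track node within $1+\varepsilon$ of a node of the walk. Every client has a marked neighbour. So the vertices whose tracks are entirely marked meet every edge, and at least $(k-1)\nu$ nodes are marked.

A client on the walk marks only its $k$ neighbours, since $t>\varepsilon$. A track node marks only nodes of its own track, and at most $4/t+1\leqslant5/t$ of them, since $1+\varepsilon<2$. The root marks none. As $(k-1)\nu>k$, the walk has more than one node. It therefore contains at most $l/2$ clients and at most $l/t$ track nodes. Hence $(k-1)\nu\leqslant l(k/2+5/t^2)$, and
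$$\frac lL\geqslant\frac{k-1}{(k/2+5/t^2)\,\tau\,(kt+6)}.$$
The right side tends to $2/t$ as $k\to\infty$, so it exceeds $\gamma$ for large $k$. ∎

## 6. DISCUSSION

The two thresholds differ because a circuit that serves every node also passes near all the stops of any other solution, including a fractional one. Theorem 2 uses this to reduce the number of farthest insertions needed from order $L/(\varepsilon r)$ to order $L/r$, where $r=r(L)$. When possible stops need not be served, Theorems 3 and 5 show that no polynomial choice of nodes improves the worst-case factor of the farthest nodes by more than an additive constant, unless **P** = **NP**.

These are worst-case results, and we have not tested the heuristics. The exponent in the running time of Theorem 2 grows as $\varepsilon$ decreases. The constants in Theorem 3 are very large, and its circuits for successive $p$ need not be related by insertion. It remains open whether the $\ln\ln(1/\varepsilon)$ gap for full demand can be closed, and whether a single insertion sequence needs the extra factor of four in Corollary 1.

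## REFERENCES

[1] A. Archer, Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem, Proc IPCO (2001), 1–14

[2] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Appl Math 3 (1981), 1–8

[3] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976

[4] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor, Asymmetric $k$-center is $\log^*n$-hard to approximate, J ACM 52 (2005), 538–551

[5] J.R. Current and D.A. Schilling, The covering salesman problem, Transport Sci 23 (1989), 208–213

[6] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J Comput 34 (2005), 1129–1146

[7] M.E. Dyer and A.M. Frieze, A simple heuristic for the $p$-centre problem, Oper Res Lett 3 (1985), 285–288

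[8] L.R. Foulds, J.M. Wilson and T. Yamaguchi, Modelling and solving central cycle problems with integer programming, Comput Oper Res 31 (2004), 1083–1095

[9] M. Gendreau, G. Laporte and F. Semet, The covering tour problem, Oper Res 45 (1997), 568–576

[10] T.F. Gonzalez, Clustering to minimize the maximum intercluster distance, Theor Comput Sci 38 (1985), 293–306

[11] J.D. Lamb, Insertion heuristics for central cycle problems, University of Aberdeen Business School

[12] M.V. Marathe, R. Ravi and R. Sundaram, Service-constrained network design problems, Nordic J Comput 3 (1996), 367–387

[13] R.A. Moser and G. Tardos, A constructive proof of the general Lovász local lemma, J ACM 57 (2010), Article 11

[14] R. Panigrahy and S. Vishwanathan, An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem, J Algorithms 27 (1998), 259–268

[15] A. Schrijver, Combinatorial optimization: polyhedra and efficiency, Springer, Berlin, 2003

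[16] M. Singh and L.C. Lau, Approximating minimum bounded degree spanning trees to within one of optimal, J ACM 62 (2015), Article 1

[17] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, Proc 33rd STOC (2001), 453–461
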